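\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lk}{\mathfrak{L}}
\newcommand{\Ck}{\mathfrak{C}}
\newcommand{\bern}{\mathfrak{b}}
\newcommand{\bb}{{\boldsymbol{\beta}}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Hk}{\Hb^{\Delta k}}
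\DeclareMathOperator{\IMD}{IMD}
\DeclareMathOperator{\conv}{conv}

\title{Halving the source terms of domain adaptation bounds: mixture uncertainty, higher-order discrepancies and optimal constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Target risk bounds built on a discrepancy and an ideal joint risk pay for the source risk twice. In the relaxed per-class bound of Dhouib and Maghsudi, the relaxation amplifies both payments. We determine how much of the second one is necessary. For the 0--1 loss, if the discrepancy tests the disagreement events of $k$ hypotheses, the factor $2$ can be replaced by $1+O(1/\sqrt{k\log k})$, uniformly in the number of classes and in the relaxation. For the same test functions, the new bound is never larger than the original one. A lower bound valid for all predictors shows that this order is optimal. For two classes, the optimal factor is $1+(2\bern+o(1))/\sqrt{k\log k}$, where $\bern=0.2801\ldots$ is Bernstein's constant. Finally, our multi-class bound is attained from samples at a parametric rate that does not depend on the test functions.
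\end{abstract}

\section{Introduction}
In unsupervised domain adaptation (DA), a predictor is built from labeled source data and unlabeled target data, and is evaluated on the target. The standard guarantee \citep{bendavid2010,mansour2009} adds a source risk, a discrepancy between the feature marginals, and a term measuring how well one hypothesis can serve both domains. Much subsequent work has refined the discrepancy, by relaxing it \citep{wu2019} or by localizing it \citep{zhang2020,wang2024}.

\citet{dhouib2022} unified these two refinements. Their bound holds for any family $\F$ of test functions that contains the pairwise disagreements of hypotheses. It allows a separate relaxation for each class, and it replaces the source risk by a source-guided uncertainty. Like its predecessors, it counts the source risk once for the predictor and once for the ideal hypothesis. Suppose that the relaxed discrepancy vanishes at level $\beta$, and that a hypothesis with the smallest source risk $r$ labels the target perfectly. The globally relaxed bound is then at least $2(1+\beta)r$.

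Without any shift of the feature marginal, and for two classes, \citet{blanc2026} recently showed that predictors outside the hypothesis space can remove this factor $2$. Under a shift, the answer must depend on what the test functions can detect. We identify this dependence.
\begin{itemize}
\item If $\F$ contains the disagreement events of $k$ hypotheses, we replace the source terms of the predictor by at most a fraction $O(1/\sqrt{k\log k})$ of those of the ideal hypothesis (Theorem~\ref{thm:main}). The constant is universal. Already for $k=4$, the factor $2$ drops to $1.385$.
\item We prove that the order $1/\sqrt{k\log k}$ is optimal for every number of classes and every relaxation, and that the factor $2$ cannot be improved for $k\le3$ (Theorem~\ref{thm:lower}). For two classes we obtain the exact leading constant, and we asymptotically halve the discrepancy term as well (Theorem~\ref{thm:binary}).
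\item We give a learner that attains the multi-class bound, including the best splitting of the relaxation among classes, at a rate independent of $\F$ and $k$ (Theorem~\ref{thm:sample}). Generalization rates for the per-class bound were left open by \citet{dhouib2022}.
\end{itemize}

\paragraph{Outline of the paper} Section~\ref{sec:setup} recalls the bounds that we improve. Section~\ref{sec:mixtures} reduces the problem to controlling the uncertainty of mixtures of hypotheses. Section~\ref{sec:main} contains the main bound, Section~\ref{sec:optimal} its optimality, and Section~\ref{sec:sample} its finite-sample version. Earlier work is discussed in Section~\ref{sec:related}, and the proofs are in the appendix.

\section{Problem setup and notations}\label{sec:setup}
The feature space $\X$ is a measurable space, and all functions on it are measurable. The label space $\Y=\{1,\dots,K\}$, with $K\ge2$, is identified with the vertices of the probability simplex $\Delta_K$. We write $[\cdot]$ for an indicator and $\log$ for the natural logarithm.

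A hypothesis space $\Hb$ is a nonempty set of classifiers $\X\to\Y$, and a scoring function is a map $g:\X\to\Delta_K$. The loss $l$ is a metric on $\Y$ bounded by $1$, extended to $v\in\Delta_K$ by $l(v,y)=\sum_z v_z\,l(z,y)$. For the 0--1 loss, this gives $l(v,y)=1-v_y$, half the $L^1$ distance from $v$ to the vertex $y$. For a finite measure $\Q$ on $\X\times\Y$ with feature marginal $\Q_\X$, let
\[
\Lk_\Q(g)=\int l(g(x),y)\dd\Q,\qquad \Lk_\Q(g,h)=\int l(g(x),h(x))\dd\Q_\X .
\]

The source and target distributions are $\Sc$ and $\T$. Let $\pp$ be the vector of source class proportions, and $\Sc_y$ the source conditioned on the label $y$. For $\bb\in\R_+^K$, the relaxed source is $\Sc^\bb=\Sc+\sum_y\beta_y\Sc_y$, where classes absent from the source are omitted. The choice $\bb=\beta\pp$ gives the global relaxation $(1+\beta)\Sc$.

We use the following notions from \citet{dhouib2022}. For a family $\F$ of bounded nonnegative functions containing $0$, the Integral Measure Discrepancy and the source-guided uncertainty are
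\[
\IMD_\F(\T_\X,\Q_\X)=\sup_{f\in\F}\int f\dd\T_\X-\int f\dd\Q_\X,\qquad
\Ck_\Hb(g)=\inf_{h\in\Hb}\Lk_\T(g,h)+\Lk_\Sc(h).
\]
The localized spaces are $\F_r=\{f\in\F:\int f\dd\Sc_\X\le r\}$, $\Hb^r=\{h\in\Hb:\Lk_\Sc(h)\le r\}$ and, for a vector $\rr$, $\Hb^\rr=\{h\in\Hb:\Lk_{\Sc_y}(h)\le r_y\ \forall y\}$. If $\F$ contains $l(h(\cdot),h'(\cdot))$ for all $h,h'\in\Hb$, their localized and per-class bounds read
\begin{align}
\Lk_\T(g)&\le \Ck_{\Hb^{r_1}}(g)+\IMD_{\F_{r_1+r_2}}(\T_\X,\Sc_\X)+\inf_{h\in\Hb^{r_2}}\{\Lk_\T(h)+\Lk_\Sc(h)\},\label{eq:DM1}\\
\Lk_\T(g)&\le \Ck_{\Hb^{\rr_1}}(g)+\IMD_{\F}(\T_\X,\Sc^\bb_\X)+\bb^T(\rr_1+\rr_2)+\inf_{h\in\Hb^{\rr_2}}\{\Lk_\T(h)+\Lk_\Sc(h)\}.\label{eq:DM2}
\end{align}
Set $\rho_\Q=\inf_{h\in\Hb}\Lk_\Q(h)$ and $\lambda_\Q=\inf_{h\in\Hb}\{\Lk_\T(h)+\Lk_\Q(h)\}$. For $\Q=\Sc^\bb$ and $h\in\Hb^\rr$, we have $\Lk_\Q(h)\le\Lk_\Sc(h)+\bb^T\rr$. Hence, for all $g$, $\rr_1$ and $\rr_2$, the right-hand side of \eqref{eq:DM2} is at least
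\begin{equation}\label{eq:benchmark}
\rho_\Q+\IMD_\F(\T_\X,\Q_\X)+\lambda_\Q .
\end{equation}
This is the quantity to beat. Below, $\Q$ is any finite measure on $\X\times\Y$ unless stated otherwise.

\section{Role of the uncertainty of mixtures on the target domain}\label{sec:mixtures}
Rather than staying close to one good source hypothesis, our predictor hedges against all hypotheses, each discounted by a penalty.

\begin{definition}[Mixtures and penalized uncertainty]
A mixture $\mu$ is a finitely supported probability on $\Hb$. Its scoring function is $g_\mu(x)=(\mu\{h:h(x)=y\})_{y\in\Y}$. Let $u(v)=\min_y l(v,y)$. For a penalty $\phi:\Hb\to\R_+$, define
\[
\Psi_\phi(g)=\sup_{h\in\Hb}\{\Lk_\T(g,h)-\phi(h)\},\qquad
V_\phi=\sup_\mu\Big\{\int u(g_\mu)\dd\T_\X-\E_\mu\phi\Big\}.
\]
\end{definition}
The integral of $u(g_\mu)$ is the uncertainty of $g_\mu$ in its own predictions, as considered by \citet{dhouib2022}. Neither $\Psi_\phi$ nor $V_\phi$ involves target labels. They are linked by the classical duality between minimax prediction and maximal entropy \citep{grunwald2004}.

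\begin{proposition}\label{prop:minimax}
Every scoring function satisfies $\Lk_\T(g)\le\Psi_\phi(g)+\inf_{h\in\Hb}\{\Lk_\T(h)+\phi(h)\}$. For $\phi=\Lk_{\Sc^\bb}$, this inequality implies \eqref{eq:DM2}. Moreover, $\min_g\Psi_\phi(g)=V_\phi$.
\end{proposition}
We denote by $g^\phi$ a minimizer of $\Psi_\phi$. To bound its risk, it suffices to dominate the uncertainty of each mixture by a test function with a small source integral.

\begin{corollary}\label{cor:test}
Let $M>0$. Suppose that for every mixture $\mu$ and every $\eta>0$, there is $f\in M\conv\F$ with
\begin{equation}\label{eq:test}
f\ge u(g_\mu)\qquad\text{and}\qquad \int f\dd\Q_\X\le\E_\mu\phi+\eta .
\end{equation}
Then $V_\phi\le M\IMD_\F(\T_\X,\Q_\X)$.
\end{corollary}
Since $u(v)\le l(v,y)$ for every $y$, the function $f=u(g_\mu)$ itself satisfies \eqref{eq:test} with $\phi=\Lk_\Q$. This settles two simple cases. If $\F$ consists of all functions with values in $[0,1]$, the term $\rho_\Q$ disappears from \eqref{eq:benchmark}. If the hypotheses are $\frac12$-Lipschitz and $\F$ consists of the bounded nonnegative $1$-Lipschitz functions, then $u(g_\mu)$ is $\frac12$-Lipschitz and the bound becomes $\frac12\IMD_\F+\lambda_\Q$. The difficulty lies with families built from a bounded number of hypotheses, which need not contain $u(g_\mu)$.

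\section{Trading source risk for higher-order alignment}\label{sec:main}
From now on $l$ is the 0--1 loss, so that $u(v)=1-\max_y v_y$. The \emph{pattern} of $(z_1,\dots,z_k)\in\Y^k$ is the partition of $\{1,\dots,k\}$ that groups the indices carrying the same label. It is trivial if all labels agree.

\begin{definition}[Disagreements of order $k$]
For $k\ge2$, $\Hk$ is the family of functions
\[
x\mapsto\big[\text{the pattern of }(h_1(x),\dots,h_k(x))\text{ belongs to }\mathcal A\big],
\]
where $h_1,\dots,h_k\in\Hb$ and $\mathcal A$ is a set of nontrivial partitions. We set $\Hb^{\Delta\infty}=\bigcup_k\Hk$.
\end{definition}
These families increase with $k$, and $\Hb^{\Delta2}$ is the usual $\Hb\Delta\Hb$. Averaging their members over $h_1,\dots,h_k$ drawn from $\mu$ produces polynomials in $g_\mu(x)$. We therefore need to approximate $u$ from above by the mean of a bounded function of finitely many labels.

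\begin{proposition}[Approximating the uncertainty in any dimension]\label{prop:poly}
There is a universal constant $C_0$ such that, for all $K,n\ge2$, some $a:\Y^n\to[0,1]$ depending only on the pattern satisfies
\[
u(v)\le\E_{Z\sim v^{\otimes n}}\,a(Z)\le u(v)+\frac{C_0}{\sqrt{n\log n}}\qquad\forall v\in\Delta_K .
\]
\end{proposition}
A plurality vote only gives the order $n^{-1/2}$. We gain the logarithm by running a smoothed knockout tournament among at most $O(\log n)$ candidate labels, and estimating the mean score of its winner without bias. This leads to our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For $2\le k\le\infty$, let $\epsilon_k=\min\{1,C/\sqrt{k\log k}\}$, with $\epsilon_\infty=0$, and let
\[
\phi_{k,\Q}(h)=\Lk_\Q(h)+\min\{\rho_\Q,\ \epsilon_k\Lk_\Q(h)\}.
\]
If $\Hk\subseteq\F$, then $V_{\phi_{k,\Q}}\le\IMD_\F(\T_\X,\Q_\X)$. Hence $g=g^{\phi_{k,\Q}}$, which does not depend on the target labels, satisfies
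\begin{equation}\label{eq:main}
\Lk_\T(g)\le\IMD_\F(\T_\X,\Q_\X)+\inf_{h\in\Hb}\Big\{\Lk_\T(h)+\Lk_\Q(h)+\min\{\rho_\Q,\ \epsilon_k\Lk_\Q(h)\}\Big\}.
\end{equation}
\end{theorem}
The first entry of the minimum shows that \eqref{eq:main} is at most \eqref{eq:benchmark}, and so at most every instance of \eqref{eq:DM2} with the same $\F$ and $\bb$. It is strictly smaller as soon as a hypothesis $h^*$ attaining $\lambda_\Q$ has $\epsilon_k\Lk_\Q(h^*)<\rho_\Q$. When $h^*$ also minimizes $\Lk_\Q$, the source terms total $(1+\epsilon_k)\rho_\Q$ instead of $2\rho_\Q$. Enlarging $\F$ so that it contains $\Hk$ may increase the discrepancy, but Theorem~\ref{thm:lower} shows that the factor $2$ cannot be reduced with pairs alone.

The next corollary expresses the gain in the notation of \eqref{eq:DM1} and \eqref{eq:DM2}.

\begin{corollary}\label{cor:local}
Let $\Hk\subseteq\F$. If $\Hb^\rr\ne\emptyset$, the scoring function of Theorem~\ref{thm:main} for $\Q=\Sc^\bb$ satisfies
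\[
\Lk_\T(g)\le\epsilon_k(\pp+\bb)^T\rr+\IMD_\F(\T_\X,\Sc^\bb_\X)+\bb^T\rr+\inf_{h\in\Hb^\rr}\{\Lk_\T(h)+\Lk_\Sc(h)\}.
\]
If $\F$ is convex, $\Hb^r\neq\emptyset$ and $s=\min\{\rho_\Sc,\epsilon_k r\}$, some scoring function that does not depend on the target labels satisfies
\[
\Lk_\T(g)\le s+\IMD_{\F_{r+s}}(\T_\X,\Sc_\X)+\inf_{h\in\Hb^r}\{\Lk_\T(h)+\Lk_\Sc(h)\}.
\]
\end{corollary}
Whenever $\Hb^{r_1}$ is nonempty, $s$ is at most $r_1$ and at most every value of $\Ck_{\Hb^{r_1}}$. The second inequality thus reduces both the first term and the localization radius of \eqref{eq:DM1}. We have not optimized $C$, but the gain is already substantial at small orders.

\begin{example}[Four hypotheses]\label{ex:four}
If $\Hb^{\Delta4}\subseteq\F$, then for every $K$, the penalty $\phi=1.385\,\Lk_\Q$ gives
\[
\Lk_\T(g^\phi)\le\IMD_\F(\T_\X,\Q_\X)+\inf_{h\in\Hb}\{\Lk_\T(h)+1.385\,\Lk_\Q(h)\}.
\]
\end{example}

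These guarantees concern a label drawn from $g(x)$, rather than its most likely label. If $\T_\X$ is atomless and $\Hb$ is totally bounded for the target disagreement, a deterministic classifier achieves them up to any $\eta>0$. Indeed, take a finite $\eta/2$-net of $\Hb$, and split each cell of the partition that it generates among the labels according to the mean of $g$ on that cell. This preserves the disagreement with every element of the net, so $\Psi_\phi$ increases by at most $\eta$.

\section{Determining the optimal constant}\label{sec:optimal}
Let $E_D$ be the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree at most $D$. \citet{bernstein1914} proved that $DE_D$ converges to a constant $\bern$, whose value is $0.2801\ldots$ \citep{varga1985}. This constant governs the two-class case.

\begin{theorem}[Two classes]\label{thm:binary}
Let $K=2$ and $\zeta>0$. There is $k_0(\zeta)$ such that, for $k_0(\zeta)\le k<\infty$, $\Hk\subseteq\F$ and $\phi=\big(1+\frac{2\bern+\zeta}{\sqrt{k\log k}}\big)\Lk_\Q$,
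\[
\Lk_\T(g^\phi)\le\Big(\frac12+\zeta\Big)\IMD_\F(\T_\X,\Q_\X)+\inf_{h\in\Hb}\Big\{\Lk_\T(h)+\Big(1+\frac{2\bern+\zeta}{\sqrt{k\log k}}\Big)\Lk_\Q(h)\Big\}.
\]
\end{theorem}

The matching lower bound applies even to a learner that knows $\Sc$ and $\T_\X$ exactly.

\begin{theorem}[Lower bound]\label{thm:lower}
There are numbers $c_k$ satisfying
\[
c_2=c_3=2,\qquad c_4=\frac{17+7\sqrt7}{27}=1.3155\ldots,\qquad c_k\ge1+\frac{2\bern-o(1)}{\sqrt{k\log k}},
\]
with the following property. Fix integers $K,k\ge2$, a number $0<c<c_k$, positive class proportions $\pp$, and $\bb\ge0$. For every small enough $r>0$, there are a finite $\Hb$, a source $\Sc$ with proportions $\pp$, and a marginal $\T_\X$, both feature marginals having densities on $\X=[0,1]$, such that:
\begin{enumerate}
\item $\Lk_{\Sc_y}(h)=r$ for all $h\in\Hb$ and $y\in\Y$;
\item $\IMD_{\Hk}(\T_\X,\Sc^\bb_\X)=0$;
\item for every scoring function $g$, there are $h\in\Hb$ and a target $\T$ with marginal $\T_\X$ such that $\Lk_\T(h)=0$ and $\Lk_\T(g)>c\,\Lk_{\Sc^\bb}(h)$.
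\end{enumerate}
\end{theorem}
Thus $\epsilon_k$ has the optimal order for every $K$, and $2\bern$ is the optimal constant for $K=2$. Since the discrepancy vanishes, increasing its coefficient would not help.

That coefficient cannot be decreased either. Take $K$ hypotheses that are perfect on the source and equal to the $K$ constants on a disjoint target. The discrepancy is $1$, and every $g$ has risk at least $1-1/K$ against one of them. This matches the coefficient $1$ of Theorem~\ref{thm:main} as $K\to\infty$, and the coefficient $\frac12$ of Theorem~\ref{thm:binary}.

\section{Attaining the bound from samples}\label{sec:sample}
The learner now receives $n$ i.i.d.\ labeled source points, of which $n_y$ have label $y$, and independently $m$ i.i.d.\ unlabeled target points. The graph dimension of $\Hb$ is the VC dimension of the sets $\{(x,y):h(x)=y\}$. We take $\Hb$ countable to ensure measurability.

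\begin{theorem}\label{thm:sample}
Let $\Hb$ have graph dimension at most $d$, with $d\ge1$. Let $2\le k\le\infty$, and let $B\subset\R_+^K$ be nonempty and bounded. There is a learner whose output $\hat g$ satisfies, with probability at least $1-\delta$ and for every $\F\supseteq\Hk$,
\begin{align*}
\Lk_\T(\hat g)\le{}&\inf_{\bb\in B}\IMD_\F(\T_\X,\Sc^\bb_\X)+\inf_{h\in\Hb}\Big\{\Lk_\T(h)+\sup_{\bb\in B}\phi_{k,\Sc^\bb}(h)\Big\}\\
&+C_1\sqrt{d\log K+\log(1/\delta)}\,\Big(\frac1{\sqrt m}+\frac1{\sqrt n}+\sup_{\bb\in B}\sum_y\frac{\beta_y}{\sqrt{\max(n_y,1)}}\Big),
\end{align*}
where $C_1$ is universal.
\end{theorem}
A singleton $B$ gives \eqref{eq:main} up to the sampling error. The set $B=\{\bb\ge0:\one^T\bb\le\beta\}$ gives the best splitting of a budget $\beta$, as in \citet{dhouib2022}. In that case, the penalty of $h\in\Hb^{r\one}$ is at most $\Lk_\Sc(h)+\beta r+\epsilon_k(1+\beta)r$. The learner never estimates the IMD, which explains why a richer $\F$ has no statistical cost. We make no claim of computational efficiency.

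\section{Related Work}\label{sec:related}
\paragraph{Localized and relaxed bounds} The localized bounds of \citet{zhang2020} and \citet{wang2024} use other discrepancies, so they are not comparable with ours in general. They concern members of $\Hb$, as do the moduli of transfer of \citet{hanneke2024}, and no such guarantee can remove the factor $2$. For example, let $\Sc_\X=\T_\X$ be uniform on $N\ge2$ points, and let the $i$-th hypothesis differ from the source labels only at the $i$-th point. Each hypothesis has risk $2/N$ when another one labels the target, whereas \eqref{eq:main} with $\Q=\Sc$ gives $(1+\epsilon_k)/N$.

\paragraph{Leaving the hypothesis space} \citet{bousquet2019} used a minimax argument over improper estimators to find the optimal approximation factor in density estimation. The closest work to ours is that of \citet{blanc2026}. In the agnostic noise model, which corresponds to $K=2$ and $\Sc_\X=\T_\X$, it reduces the error from $2\eta$ to $\eta+\varepsilon$ at noise rate $\eta$. The method uses a minimax argument and mixtures of majority votes of $O(1/\varepsilon^2)$ hypotheses, and it is oracle-efficient. That work also shows that leaving $\Hb$ is necessary. Section~\ref{sec:mixtures} follows the same principle. Our contribution is the optimal factor when the marginals differ and are only aligned up to order $k$, for any number of classes. In a related direction, \citet{stavropoulos2026} uses multiaccuracy to obtain DA guarantees with a benchmark other than the ideal joint risk.

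\paragraph{Votes and polynomial approximation} The constants $2$ and $1.3155\ldots$ also bound the asymptotic risks of the binary $1$- and $3$-nearest neighbor rules relative to the Bayes risk. For $k$ neighbors, the excess factor has order $k^{-1/2}$ \citep{cover1967,devroye1996}. Reducing bias by polynomial approximation is an established technique: Bernstein's constant appears in this way in \citet{cai2011}, and \citet{vinayak2019} study the trade-off between accuracy and coefficient size for Bernoulli samples. Our one-dimensional arguments are in that tradition. Knockout tournaments with increasing precision are used by \citet{falahatgar2017}, and the two-martingale argument for Theorem~\ref{thm:sample} comes from \citet{adenali2023}.

\section{Conclusion and future perspectives}
The second source term in discrepancy bounds is the price of comparing the domains through pairs of hypotheses. With $k$ hypotheses, its optimal relative size is $\Theta(1/\sqrt{k\log k})$, whatever the number of classes and the relaxation. We leave open the exact leading constant for $K\ge3$, finite-order bounds for other metric losses, and an oracle-efficient learner with the rate of Theorem~\ref{thm:sample}.

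\appendix
\section{Proofs of the claims}

\subsection{Proposition~\ref{prop:minimax} and Corollary~\ref{cor:test}}
\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
For $h\in\Hb$, the triangle inequality gives
\[
\Lk_\T(g)\le\Lk_\T(g,h)+\Lk_\T(h)\le\Psi_\phi(g)+\phi(h)+\Lk_\T(h).
\]
Next, for $\Q=\Sc^\bb$, $h\in\Hb$ and $h_1\in\Hb^{\rr_1}$,
\[
\Lk_\T(g,h)\le\Lk_\T(g,h_1)+\IMD_\F(\T_\X,\Q_\X)+\Lk_\Q(h_1)+\Lk_\Q(h).
\]
Hence $\Psi_{\Lk_\Q}(g)\le\Ck_{\Hb^{\rr_1}}(g)+\bb^T\rr_1+\IMD_\F(\T_\X,\Q_\X)$. Restricting the infimum in the first claim to $\Hb^{\rr_2}$ yields \eqref{eq:DM2}.

The scoring functions form a convex, weakly compact subset of $L^2(\T_\X;\R^K)$. The map $(g,\mu)\mapsto\E_{h\sim\mu}\{\Lk_\T(g,h)-\phi(h)\}$ is affine in each argument and weakly continuous in $g$. The minimax theorem of \citet{fan1953}, which needs compactness and semicontinuity in one argument only, lets us exchange $\min_g$ and $\sup_\mu$. For fixed $\mu$, the integrand is $\sum_z g(x)_z\,l(g_\mu(x),z)$, whose minimum over $g(x)\in\Delta_K$ is $u(g_\mu(x))$.
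\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Taking the convex hull of $\F$ does not change the IMD. Thus $\int u(g_\mu)\dd\T_\X\le\int f\dd\T_\X\le M\IMD_\F(\T_\X,\Q_\X)+\E_\mu\phi+\eta$. Let $\eta\to0$.
\end{proof}

We will use three elementary facts.
\begin{enumerate}
\item[(F1)] To construct a function $a$ of i.i.d.\ labels with a given range, and with its mean bounded in terms of $u(v)$, we may use extra randomness and the names of the labels. Averaging over that randomness and over permutations of $\Y$ gives a function of the pattern with the same guarantees, because $u$ is symmetric.
\item[(F2)] If $a$ is a function of the pattern, with values in $[0,1]$ and equal to $0$ on the trivial pattern, then $a(h_1(\cdot),\dots,h_k(\cdot))\in\conv\Hk$. Indeed, $a=\int_0^1[a>s]\dd s$, and $a$ takes finitely many values.
\item[(F3)] If $N$ is Poisson with mean $\nu$, independent of bounded i.i.d.\ complex variables $\zeta_j$, then $\E\prod_{j\le N}\zeta_j=\exp(\nu(\E\zeta_1-1))$.
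\end{enumerate}

\subsection{Proposition~\ref{prop:poly}}
\begin{proof}
It suffices to construct $a$ from $4n$ labels, for all $n$ above a universal threshold. Extra labels can be ignored, and $a\equiv1$ handles bounded sample sizes. All thresholds and implicit constants below are independent of $K$ and $v$. Set
\[
c=10^{-4},\qquad J=\lfloor c\log n\rfloor,\qquad \sigma=\sqrt{c\,n\log n},\qquad \tau=n^{-1/3}.
\]
Let $y^*$ be a mode of $v$, and $v^*=v_{y^*}$.

\paragraph{Step 1: candidates.} Let $\tilde v$ be the empirical distribution of the first $n$ labels. Rank the labels by $\tilde v$, and let $y_1$ be the first. If $\tilde v_{y_1}<J^{-2}$, put $A=\{y_1\}$. Otherwise, $A$ consists of the labels of rank at most $J$ with $\tilde v_y\ge\tilde v_{y_1}-2\tau$.

Let $\xi=\tilde v-v$ and $G=\{\|\xi\|_2\le\tau\}$. Since $\E\|\xi\|_2\le n^{-1/2}$, McDiarmid's inequality gives $\Pb(G^c)\le\exp(-n(\tau-n^{-1/2})^2)\le n^{-4}$. On $G$ we have $\tilde v_{y^*}\ge\tilde v_{y_1}-2\tau$, so $y^*$ can be missing from $A$ for only two reasons.
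\begin{itemize}
\item $\tilde v_{y_1}<J^{-2}$. This forces $v^*\le2J^{-2}$, and $v^*-v_{y_1}\le2\|\xi\|_4$. For such $v$,
\[
\E\|\xi\|_4^4\le\sum_y\Big(\frac{3v_y^2}{n^2}+\frac{v_y}{n^3}\Big)\le\frac{7}{J^2n^2}.
\]
\item $A$ consists of $J$ labels ranked ahead of $y^*$. This forces $\tilde v_{y^*}\le1/J$ and $v^*\le2/J$. Moreover, $v^*-\frac1J\sum_{y\in A}v_y\le|\xi_{y^*}|+\|\xi\|_2/\sqrt J$. For such $v$, the right-hand side has mean at most $3/\sqrt{Jn}$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:select}
\E\Big(\big(v^*-\max_{y\in A}v_y\big)[G]\Big)=O(1/\sqrt{Jn}).
\end{equation}
On $G$, the values $v_y$ for $y\in A$ are within $4\tau$ of each other. Writing $j=|A|$, we get
\begin{equation}\label{eq:balanced}
j\max_{y\in A}v_y\le1+4\tau J\le2 .
\end{equation}
In Steps 2 to 4 we condition on the first $n$ labels.

\paragraph{Step 2: a smoothed tournament.} Let $\chi_D$ be the Fej\'er mean of degree $D$ of the $2\pi$-periodic indicator of $(0,\pi)$. It is a trigonometric polynomial with values in $[0,1]$, and $\chi_D(t)+\chi_D(-t)=1$. The Fej\'er kernel is at most $\pi^2/((D+1)\theta^2)$ for $0<|\theta|\le\pi$. Integrating it over $t\le|\theta|\le\pi$ against $\mathrm d\theta/2\pi$ gives the first inequality below, and the maximum principle gives the second:
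\begin{equation}\label{eq:fejer}
t\,\chi_D(-t)\le\frac{4}{D+1}\quad(0\le t\le1),\qquad |\chi_D(z)|\le e^{D|\operatorname{Im}z|}\quad(z\in\mathbb C).
\end{equation}

Consider a knockout tournament on $A$ with a fixed bracket. In round $i=0,1,\dots$, the survivors are paired, with one bye if needed. Label $y$ beats $y'$ with probability $\chi_{D_i}(v_y-v_{y'})$, where $D_i=\lfloor\sigma(5/4)^i\rfloor$. There are $2^{j-1}$ outcomes $o$. Let $y(o)$ be the champion, and let $w_o(v)$ be the probability of $o$, a product with one factor per match.

By \eqref{eq:fejer}, the winner of a match has expected value at least $\max(v_y,v_{y'})-4/(D_i+1)$. The mean of a maximum is at least the maximum of the means, and $\sum_i4/(D_i+1)\le20/\sigma$. Induction along the bracket therefore gives
\begin{equation}\label{eq:regret}
\max_{y\in A}v_y-\frac{20}\sigma\le\sum_o w_o(v)\,v_{y(o)}\le v^* .
\end{equation}
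For a fixed $o$, let $b_y$ be the sum of the degrees of the matches played by $y$. If its last match is in round $i$, then $b_y\le5\sigma(5/4)^i$. At most $2j2^{-i}$ labels play in round $i$, so
\begin{equation}\label{eq:budget}
\sum_{y\in A}b_y^2\le50\,j\sigma^2\sum_{i\ge0}(25/32)^i\le230\,j\sigma^2 .
\end{equation}

\paragraph{Step 3: unbiased estimation.} Draw $N\sim\mathrm{Poisson}(n)$ fresh labels $Z_1,\dots,Z_N$. The function $w_o$ is a finite linear combination of exponentials $e^{\ii\langle\omega,v\rangle}$ with $\omega\in\mathbb Z^K$. Let $\hat w_o$ be the same combination of the variables $e_\omega=\prod_{s\le N}(1+\ii\omega_{Z_s}/n)$. It is real, because $w_o$ is real and $\overline{e_\omega}=e_{-\omega}$. By (F3),
\[
\E e_\omega=e^{\ii\langle\omega,v\rangle},\qquad
\E\,e_\omega\overline{e_{\omega'}}=\exp\Big(\ii\langle\omega-\omega',v\rangle+\frac1n\sum_yv_y\omega_y\omega'_y\Big).
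\]
Let $W_y$ be independent centered circular complex Gaussians with $\E|W_y|^2=v_y/n$. The variables $e^{\ii\langle\omega,v+W\rangle}$ have the same mixed second moments as the $e_\omega$. Hence $\E\hat w_o=w_o(v)$ and $\E\hat w_o^2=\E|w_o(v+W)|^2$. Using \eqref{eq:fejer}, then \eqref{eq:balanced} and \eqref{eq:budget}, we obtain on $G$
\begin{equation}\label{eq:second}
\E\hat w_o^2\le\E\exp\Big(2\sum_{y\in A}b_y|\operatorname{Im}W_y|\Big)\le2^J\exp\Big(\frac1n\sum_{y\in A}v_yb_y^2\Big)\le2^Jn^{460c}.
\end{equation}

\paragraph{Step 4: clipping.} Let $\check v$ be the empirical distribution of $n$ further labels, and set
\[
R=\check v_{y_1}+\sum_o\hat w_o\,(\check v_{y(o)}-\check v_{y_1}).
\]
By independence and $\sum_ow_o(v)=1$, the mean of $R$ is the middle term of \eqref{eq:regret}. Let $\bar R$ be $R$ clipped to $[0,1]$, and $a_0=1-\bar R$.

If $j=1$, then $\bar R=R=\check v_{y_1}$. If $j\ge2$ and $G$ holds, then $\kappa\le v_{y_1}\le\frac12+2\tau\le1-\kappa$, with $\kappa=J^{-2}/2$. Each difference $\check v_{y(o)}-\check v_{y_1}$ has $L^2$ norm at most $5\tau$. By \eqref{eq:second} and independence,
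\[
\|R-v_{y_1}\|_{L^2}\le\tau+2^{3J/2}n^{230c}\,5\tau\le6\tau n^{232c}.
\]
Since $|R-\bar R|\le(R-v_{y_1})^2/\kappa$, it follows that
\begin{equation}\label{eq:clip}
\E|R-\bar R|\le72J^2n^{464c-2/3}\le n^{-0.6}.
\end{equation}

\paragraph{Step 5: conclusion.} We now remove the conditioning. Combining \eqref{eq:select}, \eqref{eq:regret}, \eqref{eq:clip} and $\Pb(G^c)\le n^{-4}$ gives $\E a_0\le u(v)+O(1/\sqrt{n\log n})$.

For the lower bound, the conditional mean of $a_0$ is at least $u(v)$ when $j=1$. When $j\ge2$ and $G$ holds, it is at least $u(v)-n^{-0.6}$, and $v^*\ge\kappa$. The remaining event $G^c\cap\{j\ge2\}$ has probability at most $v^*/n$. This follows from $\Pb(G^c)\le n^{-4}$ if $v^*\ge n^{-3}$. Otherwise, we note that $j\ge2$ requires some label to occur four times in the first batch, which has probability at most $n^4(v^*)^3\le v^*/n$.

Thus $\E a_0\ge u(v)-\eta v^*$ with $\eta=n^{-0.55}$. Since $1-v^*=u(v)$, the variable $a=(a_0+\eta)/(1+\eta)\in[0,1]$ satisfies $u(v)\le\E a\le\E a_0+\eta$. Finally, reset $a$ to $1$ when $N>2n$. This increases its mean by at most $(e/4)^n$, and ensures that at most $4n$ labels are read. We conclude by (F1).
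\end{proof}

\subsection{Theorem~\ref{thm:main} and Corollary~\ref{cor:local}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a mixture $\mu$ and $\eta>0$. By Corollary~\ref{cor:test} and Proposition~\ref{prop:minimax}, it suffices to find $f\in\conv\Hk$ satisfying \eqref{eq:test} for $\phi=\phi_{k,\Q}$. The case $k=\infty$ follows by taking a large finite $k$, so assume $k<\infty$.

Choose $h_0\in\Hb$ such that $\Lk_\Q(h_0)\le\rho_\Q+\eta$, and $\Lk_\Q(h_0)\le\Lk_\Q(h)$ for all $h$ in the support of $\mu$. At a point $x$, write $v=g_\mu(x)$ and $y_0=h_0(x)$. Let
\[
\Hb'=\{h\in\Hb:\epsilon_k\Lk_\Q(h)\le\Lk_\Q(h_0)\},\qquad\theta=1-\mu(\Hb').
\]
If $\epsilon_k=1$ or $\theta=1$, take $f=1-v_{y_0}\in\conv\Hb^{\Delta2}$. Then $f\ge u(v)$ and $\int f\dd\Q_\X\le\E_\mu\Lk_\Q+\Lk_\Q(h_0)\le\E_\mu\phi+\eta$, as required.

Otherwise, let $\mu'$ be $\mu$ conditioned on $\Hb'$, and $v'=g_{\mu'}(x)$. Put $n=\lfloor(k-2)/2\rfloor$ and $\delta=C_0/\sqrt{n\log n}$. We choose $C$ large enough that $\epsilon_k<1$ implies $n\ge2$ and $8\delta+e^{-n/8}\le\epsilon_k$. Let $a$ be given by Proposition~\ref{prop:poly}, and let $P(v)$ be its mean.

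Draw independently $h,h_1,\dots,h_n$ from $\mu$, $h'_1,\dots,h'_n$ from $\mu'$, and a coin with success probability $1-\theta$. Consider the function of $x$ equal to
\begin{itemize}
\item $a(h_1(x),\dots,h_n(x))$ if the coin succeeds and more than $n/4$ of the $h'_i(x)$ differ from $h_0(x)$;
\item $[h(x)\ne h_0(x)]$ otherwise.
\end{itemize}
It depends only on the pattern of $2n+2\le k$ hypotheses, and vanishes when they all agree. By (F2), its expectation $f$ lies in $\conv\Hk$. Explicitly,
\[
f=(1-\gamma)(1-v_{y_0})+\gamma P(v),\qquad\gamma=(1-\theta)\gamma_0,\qquad\gamma_0=\Pb\big(\mathrm{Bin}(n,1-v'_{y_0})>n/4\big).
\]
Both $1-v_{y_0}$ and $P(v)$ are at least $u(v)$, so $f\ge u(v)$. For any label $y$ we have $P(v)\le1-v_y+\delta$, whence
\begin{equation}\label{eq:pointwise}
f\le(1-v_y)+(1-\gamma)(v_y-v_{y_0})+\gamma\delta .
\end{equation}

The middle term vanishes if $y=y_0$, so let $y\neq y_0$. If $v'_{y_0}\ge\frac12$, then $v'_y\le v'_{y_0}$, and so $v_y-v_{y_0}\le\theta$. If $v'_{y_0}<\frac12$, Hoeffding's inequality gives $1-\gamma_0\le e^{-n/8}$, and so $1-\gamma\le\theta+(1-\theta)e^{-n/8}$. In all cases, the middle term is at most $(\theta+(1-\theta)e^{-n/8})[y\ne y_0]$. For the last term, Markov's inequality gives
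\[
\gamma_0\le4(1-v'_{y_0})\le4(1-v'_y)+4[y\ne y_0].
\]
Integrating \eqref{eq:pointwise} over $(x,y)$ with respect to $\Q$, and using $\Lk_\Q(h_0)\le\E_{\mu'}\Lk_\Q$, we get
\begin{align*}
\int f\dd\Q_\X&\le\E_\mu\Lk_\Q+\theta\Lk_\Q(h_0)+(1-\theta)\big\{(e^{-n/8}+4\delta)\Lk_\Q(h_0)+4\delta\,\E_{\mu'}\Lk_\Q\big\}\\
&\le\E_\mu\Lk_\Q+\theta\Lk_\Q(h_0)+(1-\theta)\epsilon_k\E_{\mu'}\Lk_\Q\\
&=\E_\mu\big(\Lk_\Q+\min\{\Lk_\Q(h_0),\epsilon_k\Lk_\Q\}\big)\le\E_\mu\phi+\eta .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
For the first claim, restrict the infimum in \eqref{eq:main} to $\Hb^\rr$, where $\Lk_{\Sc^\bb}(h)\le\Lk_\Sc(h)+\bb^T\rr\le(\pp+\bb)^T\rr$.

For the second, apply Proposition~\ref{prop:minimax} to the space $\Hb^r$ with $\phi=\Lk_\Sc+s$. Given a mixture $\mu$ on $\Hb^r$, the preceding proof and the convexity of $\F$ provide $f\in\F$ with $f\ge u(g_\mu)$ and $\int f\dd\Sc_\X\le\E_\mu\phi+\eta\le r+s+\eta$. If $r>0$, then $tf\in\F_{r+s}$ for $t=(r+s)/(r+s+\eta)$. Hence
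\[
\int u(g_\mu)\dd\T_\X-\E_\mu\phi\le t^{-1}\IMD_{\F_{r+s}}(\T_\X,\Sc_\X)+\eta,
\]
and we let $\eta\to0$. If $r=0$, take $f=1-v_{y_0}$ with $h_0$ in the support of $\mu$. This function already belongs to $\F_0$.
\end{proof}

\subsection{Example~\ref{ex:four} and Theorem~\ref{thm:binary}}
Suppose that $a:\Y^k\to[0,M]$ has a mean $P(v)$ under $v^{\otimes k}$ such that
\begin{equation}\label{eq:sandwich}
u(v)\le P(v)\le c\,u(v)\qquad\forall v\in\Delta_K .
\end{equation}
Evaluating at the vertices shows that $a$ vanishes on constant tuples. By (F1) and (F2), $f=P(g_\mu)$ lies in $M\conv\Hk$, and it satisfies \eqref{eq:test} with $\phi=c\Lk_\Q$. Both results thus follow from \eqref{eq:sandwich} with the appropriate $M$ and $c$.

\begin{proof}[Proof of Example~\ref{ex:four}]
Let $\hat z$ be the majority label of $z_1,z_2,z_3$, with $\hat z=z_1$ if they are distinct, and let $a=[z_4\ne\hat z]$. Then $M=1$ and $P\ge u$. A direct count gives $\Pb(\hat z=y)=v_y(1+v_y-\|v\|_2^2)$, so $P(v)=1-\|v\|_2^2-\|v\|_3^3+\|v\|_2^4$.

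Let $q=\max_yv_y$, and let $s$ and $t$ be the sums of the squares and of the cubes of the other coordinates. Then $s\le(1-q)^2$, and $s^2\le t$ by the Cauchy--Schwarz inequality. Hence
\begin{align*}
P(v)&=(1-q)(1+q-q^3)+s(2q^2-1)+s^2-t\\
&\le(1-q)\max\{1+q-q^3,\ 2q+2q^2-3q^3\}.
\end{align*}
On $[0,1]$, the first cubic has maximum $1+2/(3\sqrt3)<1.385$. The second is maximal at $q=(2+\sqrt{22})/9$, where it is less than $1.36$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Encode the labels as signs with mean $t$, so that $u=(1-|t|)/2$. Fix $0<\alpha<1/100$. Asymptotic notation refers to $k\to\infty$, uniformly in $t$. Split the $k$ signs into batches of sizes $n_1=\lfloor\alpha k\rfloor$ and $n_2=k-n_1$, with empirical means $\tilde t$ and $\check t$. Set
\[
\tau=k^{-\frac12+\frac\alpha2},\quad b=k^{\frac12-\alpha},\quad D=\lfloor(1-5\alpha)k^\alpha\sqrt{\log k}\rfloor,\quad\omega=bD,\quad\nu=(1-2\alpha)k .
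\]
Let $p_D$ be the polynomial attaining $E_D$, and write
\[
R(t)=b^{-1}p_D(\sin bt)=\sum_{|j|\le D}\gamma_je^{\ii jbt}.
\]
Since $|R|\le2/b$, Parseval's identity gives $\sum_j|\gamma_j|\le2\sqrt{2D+1}/b=k^{-1/2+3\alpha/2+o(1)}$. Since $b^2\tau^3=k^{-1/2-\alpha/2}$, we have for $|t|\le2\tau$
\begin{equation}\label{eq:Rapprox}
\big|R(t)-|t|\big|\le\frac{E_D}{b}+\frac{b^2|t|^3}6\le\frac{\bern+o(1)}\omega .
\end{equation}

Let $N\sim\mathrm{Poisson}(\nu)$, and let $Z_1,Z_2,\dots$ be the second batch, extended by independent copies. By (F3),
\[
\hat R=\sum_{|j|\le D}\gamma_j\prod_{s\le N}(1+\ii jbZ_s/\nu)
\]
is real, has mean $R(t)$, and satisfies $\|\hat R\|_{L^2}\le e^{\omega^2/2\nu}\sum_j|\gamma_j|\le k$. The variable $\bar R=\hat R\,[N\le n_2]$ reads only the second batch. As $\Pb(N>n_2)$ is exponentially small in $k$, so is $|\E\bar R-R(t)|$, by the Cauchy--Schwarz inequality. Moreover, $(1-5\alpha)/(1-2\alpha)\le1-3\alpha$, so
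\[
|\bar R|\le e^{k\omega^2/2\nu^2}\sum_j|\gamma_j|\le k^{\frac12(1-3\alpha)^2-\frac12+\frac{3\alpha}2+o(1)}=o(1).
\]

Set $a_0=(1-\bar R)/2$ if $|\tilde t|\le\tau$, and $a_0=(1-|\check t|)/2$ otherwise. Then $0\le a_0\le\frac12+o(1)$, and
\[
\E a_0-u=\tfrac12\Pb(|\tilde t|\le\tau)\,(|t|-\E\bar R)+\tfrac12\Pb(|\tilde t|>\tau)\,(|t|-\E|\check t|).
\]
We bound the absolute values of these two terms, taking $t\ge0$ since the other case is identical. For $t\le2\tau$, the first is at most $(\bern+o(1))u/\omega$, by \eqref{eq:Rapprox} and $u=\frac12-o(1)$. For $t>2\tau$, it is at most $\Pb(|\tilde t|\le\tau)$. The second is at most $\Pb(|\tilde t|>\tau)$, which we use for $t\le\tau/2$. It is also at most $\Pb(\check t<0)$, which we use for $t>\tau/2$.

In their respective ranges, these three probabilities are $\exp(-\Omega(k^\alpha))$ by Hoeffding's inequality. They are therefore $o(u/\omega)$ when $u\ge1/64$. When $u<1/64$, each relevant event requires at least a third of a batch of size $n_i$ to carry the minority sign. This has probability at most $2^{n_i}u^{n_i/3}\le64u\,2^{-n_i}$.

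Altogether, $|\E a_0-u|\le\delta u$ with $\delta=(\bern+o(1))/\omega$. Thus $a=a_0/(1-\delta)$ satisfies \eqref{eq:sandwich} with $M=\frac12+o(1)$ and
\[
c=\frac{1+\delta}{1-\delta}=1+\frac{2\bern+o(1)}{(1-5\alpha)\sqrt{k\log k}} .
\]
Taking $\alpha$ small in terms of $\zeta$ completes the proof.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}
\begin{proof}
For $1\le j\le k-1$, let $B_j(s)=s^j(1-s)^{k-j}+s^{k-j}(1-s)^j$. Define $c_k$ as the infimum of the numbers $c$ for which some $P=\sum_ja_jB_j$, with all $a_j\ge0$, satisfies
\begin{equation}\label{eq:LP}
s\le P(s)\le cs\qquad\forall s\in(0,\tfrac12].
\end{equation}

\paragraph{Step 1: small orders.} For $k=2,3$, the admissible polynomials are $P(s)=a\,s(1-s)$ with $a\ge0$. The lower inequality holds exactly when $a\ge2$, so $c_2=c_3=2$.

For $k=4$, we have $P(s)=w\Lambda(w)$, where $w=s(1-s)$ and $\Lambda$ is affine. The lower inequality forces $\Lambda(0)\ge1$ and $\Lambda(\frac14)\ge2$, hence $\Lambda(w)\ge1+4w$ on $[0,\frac14]$. Equality holds for $P=B_1+3B_2$, which satisfies the lower inequality because $P(s)-s=s^2(1-2s)(3-2s)$. So $c_4$ is the maximum of $q+4q^2-4q^3$ over $q=1-s\in[\frac12,1]$. It is attained at $q=(2+\sqrt7)/6$ and equals $(17+7\sqrt7)/27$.

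\paragraph{Step 2: large orders.} Suppose that \eqref{eq:LP} holds with $c=1+\delta\le2$. The even polynomial $\tilde P(t)=2P(\frac{1-t}2)$ is a nonnegative combination of the products $(1+t)^j(1-t)^{k-j}$, and $0\le\tilde P(t)-(1-|t|)\le\delta$ on $[-1,1]$. Bounding the modulus of each factor, we get for real $x,y$ with $|x|<1$
\[
|\tilde P(x+\ii y)|\le\tilde P(x)\Big(1+\frac{y^2}{(1-|x|)^2}\Big)^{k/2}\le2\exp\Big(\frac{ky^2}{2(1-|x|)^2}\Big).
\]
Fix $\alpha>0$, and set
\[
\omega=(1+\alpha)\sqrt{k\log k},\qquad b=\frac{\log k}{\sqrt k},\qquad D=\lceil b\omega\rceil,\qquad\theta=\frac{\omega}{kb}=\frac{1+\alpha}{\sqrt{\log k}} .
\]
Inside the ellipse with foci $\pm1$ and semi-axes $\cosh\theta$ and $\sinh\theta$, the function $\tilde P(bz)$ is bounded by $M=2\exp((1+o(1))\omega^2/2k)$. An analytic function bounded by $M$ in this ellipse is within $2Me^{-\theta D}/(e^\theta-1)$ of a polynomial of degree at most $D$ on $[-1,1]$ \citep[Theorem~8.2]{trefethen2013}. Since $\theta D\ge\omega^2/k$, this error is at most $k^{-(1+\alpha)^2/2+o(1)}=o(1/\omega)$.

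On $[-1,1]$, the function $1+\delta/2-\tilde P(bx)$ is within $\delta/2$ of $b|x|$. Hence $bE_D\le\delta/2+o(1/\omega)$. As $D\to\infty$, Bernstein's limit gives $\delta\ge(2\bern-o(1))/\omega$. Since $\alpha$ is arbitrary, the bound on $c_k$ follows.

\paragraph{Step 3: duality.} Let $0<c<c_k$, so that \eqref{eq:LP} is infeasible. The constraint at $s=\frac12$ confines $(a_j)$ to a compact set. Hence the constraints indexed by some finite set $\Sigma\subset(0,\frac12]$ are already infeasible. By Farkas' lemma, there are nonnegative measures $\nu_\Sc$ and $\nu_\T$ on $\Sigma$ such that
\begin{equation}\label{eq:farkas}
\int B_j\dd\nu_\T\le\int B_j\dd\nu_\Sc\quad(1\le j\le k-1),\qquad\int s\dd\nu_\T>c\int s\dd\nu_\Sc .
\end{equation}
Both measures are nonzero. Rescale them by a common factor so that $\int s\dd\nu_\Sc=r$, and let $W=1+\one^T\bb$. For small $r$, the measures $\nu_\Sc$ and $W\nu_\T$ have mass at most $1$. Adding mass at $s=0$ turns them into probabilities $\bar\nu_\Sc$ and $\bar\nu_\T$.

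\paragraph{Step 4: the instance.} For $N\ge k$, let $\X=\{\mathrm{src},\mathrm{tgt}\}\times\Y\times\{0,1\}^N$. Let $\Hb=\{h_1,\dots,h_N\}$, where $h_i(\cdot,y,z)=y+z_i$ modulo $K$. A source point is generated by drawing $y\sim\pp$ and $s\sim\bar\nu_\Sc$ independently, then i.i.d.\ $\mathrm{Bernoulli}(s)$ bits $z_i$. The point is $(\mathrm{src},y,z)$ and its label is $y$. The marginal $\T_\X$ is defined in the same way, with $\mathrm{tgt}$ and $\bar\nu_\T$. Property 1 holds by construction, and $\Lk_{\Sc^\bb}(h_i)=Wr$.

A nontrivial pattern of $k$ distinct hypotheses has two blocks, of sizes $j$ and $k-j$. Its mass is $W\int B_j\dd\nu_\T$ under $\T_\X$, and $W\int B_j\dd\nu_\Sc$ under $\Sc^\bb_\X$. Every event in $\Hk$ is a disjoint union of such patterns, after adding hypotheses if some are repeated. Property 2 thus follows from \eqref{eq:farkas}.

Let $\mu$ be uniform on $\Hb$, and let $\bar z$ be the mean of the bits. For every $g$,
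\[
\frac1N\sum_i\Lk_\T(g,h_i)\ge\int u(g_\mu)\dd\T_\X=\E\min(\bar z,1-\bar z)\ge W\int s\dd\nu_\T-\frac1{2\sqrt N}.
\]
By \eqref{eq:farkas}, this exceeds $cWr$ for large $N$. Labeling the target by a hypothesis $h_i$ that maximizes $\Lk_\T(g,h_i)$ gives Property 3.

Finally, replace the points of $\X$ by intervals partitioning $[0,1]$, and spread each mass uniformly over its interval. The three properties are unaffected, because the first inequality in the last display holds pointwise.
\end{proof}

\subsection{Theorem~\ref{thm:sample}}
\begin{proof}
We first treat a known penalty $\phi$, and then estimate the penalty. All implicit constants are universal.

\paragraph{Step 1: the learner.} Given $x_1,\dots,x_t$, consider the continuous convex function
\[
(v_1,\dots,v_t)\in\Delta_K^t\ \mapsto\ \sup_{h\in\Hb}\Big\{\frac1t\sum_{i\le t}l(v_i,h(x_i))-\phi(h)\Big\}.
\]
Let $V_t$ be its minimum, and let $G_t(x_1,\dots,x_t)$ be its minimizer of least Euclidean norm. This minimizer is unique, hence equivariant under permutations of the points. Let $\hat g_t(x)$ be the last component of $G_t(x_1,\dots,x_{t-1},x)$. The output $\hat g$ is the average of $\hat g_t$ over $I=\{t:m/2<t\le m\}$.

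\paragraph{Step 2: the empirical value.} Proposition~\ref{prop:minimax}, applied to the uniform distribution on the indices, gives $V_t=\sup_\mu\{\frac1t\sum_iu(g_\mu(x_i))-\E_\mu\phi\}$. The vector contraction inequality \citep{maurer2016} states that, for a set $\mathcal V\subset(\R^K)^t$, a function $\psi$ that is $1$-Lipschitz for the Euclidean norm, and independent uniform signs,
\[
\E\sup_{v\in\mathcal V}\sum_i\varsigma_i\psi(v_i)\le\sqrt2\,\E\sup_{v\in\mathcal V}\sum_{i,y}\varsigma_{iy}v_{iy}.
\]
We symmetrize, apply this inequality to $\psi=u$, and use linearity in $\mu$:
\[
\E V_t\le V_\phi+\frac{2\sqrt2}t\,\E\sup_{h\in\Hb}\sum_{i,y}\varsigma_{iy}[h(x_i)=y].
\]
The vectors $([h(x_i)=y])_{i,y}\in\{0,1\}^{tK}$ have norm $\sqrt t$, and they form a set of VC dimension at most $d$. By \citet{haussler1995}, for $0<\varepsilon\le1$ they are covered by at most $e(d+1)(2eK/\varepsilon^2)^d$ Euclidean balls of radius $\varepsilon\sqrt t$. Dudley's entropy integral then yields $\E V_t\le V_\phi+O(\sqrt{d\log K/t})$.

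Changing one point changes $\bar V=|I|^{-1}\sum_{t\in I}V_t$ by at most $2/m$. By McDiarmid's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:Vbar}
\bar V\le V_\phi+O\Big(\sqrt{\frac{d\log K+\log(1/\delta)}m}\Big).
\end{equation}

\paragraph{Step 3: a new target point.} Fix $h\in\Hb$, and let $\xi_t=l(\hat g_t(x_t),h(x_t))\in[0,1]$. On the one hand, $\E(\xi_t\mid x_1,\dots,x_{t-1})=\Lk_\T(\hat g_t,h)$. On the other hand, let $\mathcal G_t$ be the $\sigma$-field of events of the target sample that are invariant under permutations of its first $t$ points. These $\sigma$-fields decrease with $t$, and $\xi_t$ is $\mathcal G_{t-1}$-measurable. By equivariance,
\[
\E(\xi_t\mid\mathcal G_t)=\frac1t\sum_{i\le t}l\big(G_t(x_1,\dots,x_t)_i,h(x_i)\big)\le\phi(h)+V_t .
\]
Apply Azuma's inequality once forward and once backward in $t$. Since $\Lk_\T(\cdot,h)$ is affine, we get with probability at least $1-\delta/2$
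\begin{equation}\label{eq:loo}
\Lk_\T(\hat g,h)\le\phi(h)+\bar V+O\big(\sqrt{\log(4/\delta)/m}\big).
\end{equation}

\paragraph{Step 4: estimating the penalty.} Let $\phi^*=\sup_{\bb\in B}\phi_{k,\Sc^\bb}$. The value $V_\phi$ is nonincreasing in $\phi$, so Theorem~\ref{thm:main} gives $V_{\phi^*}\le\inf_{\bb\in B}\IMD_\F(\T_\X,\Sc^\bb_\X)$.

Define $\hat\phi$ in the same way from the empirical versions of $\Sc$ and $\Sc_y$, using the zero measure when $n_y=0$. Since $\epsilon_k\le1$, the distance $\|\hat\phi-\phi^*\|_\infty$ is at most twice the largest estimation error of $\Lk_{\Sc^\bb}(h)$ over $h\in\Hb$ and $\bb\in B$. Apply the VC inequality to the whole source sample, and to each class conditionally on the labels. By a union bound, with probability at least $1-\delta/4$,
\[
\|\hat\phi-\phi^*\|_\infty=O\bigg(\sqrt{d+\log(K/\delta)}\,\Big(\frac1{\sqrt n}+\sup_{\bb\in B}\sum_y\frac{\beta_y}{\sqrt{\max(n_y,1)}}\Big)\bigg).
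\]

Run the learner of Step 1 with $\phi=\hat\phi$. Choose a deterministic $h$ that minimizes $\Lk_\T+\phi^*$ up to $m^{-1/2}$, and apply \eqref{eq:Vbar} and \eqref{eq:loo} conditionally on the source sample. The theorem follows from $\Lk_\T(\hat g)\le\Lk_\T(h)+\Lk_\T(\hat g,h)$ and
\[
\hat\phi(h)+V_{\hat\phi}\le\phi^*(h)+V_{\phi^*}+2\|\hat\phi-\phi^*\|_\infty .\qedhere
\]
\end{proof}

\end{document}
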